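\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\dd}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bxi}{\boldsymbol\xi}

\begin{document}
\title{Exact Recovery by Nearest Neighbor Random Process Clustering from Overlapping Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to group $N$ noisy length-$M$ observations of stationary Gaussian processes by their unknown nonparametric power spectral densities (PSDs). The nearest neighbor process clustering (NNPC) algorithm of Tschannen and B\"olcskei applies spectral clustering to the $q$-nearest neighbor graph of the estimated PSDs. Its existing guarantees exclude edges between different clusters, but leave open whether each cluster stays in one piece, and hence whether the output is correct. We prove that the unmodified algorithm recovers the partition and the number of clusters exactly. The observations may be arbitrarily overlapping segments of common realizations. Provided that $M$ is large enough, it suffices to take $q\ge C\omega\log N$ and below the smallest cluster size, where $\omega$ counts the segments that overlap or nearly overlap a given one and $C$ is an absolute constant. For fixed models and a fixed window, $M$ need only be of order $\log N$. Converse results show that neither of these orders can be lowered.
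\end{abstract}

\section{Introduction}

Suppose that each of $N$ noisy records of length $M$ was produced by one of $L$ stationary random processes. Neither the processes nor their number is known, and the task is to decide which records have a common source. The records are often cut from a few long recordings, so they need not be independent.

Methods for this task compare the records through spectral estimates \cite{KST} or through the distributional distance \cite{Ryabko,Khaleghi}, and much of their theory concerns the limit $M\to\infty$. Tschannen and B\"olcskei \cite{TB15} introduced nearest neighbor process clustering (NNPC) and analyzed it for finite $M$. Their main theorem, extended to missing entries in \cite{TB17}, shows that the graph built by NNPC has no false connections. This does not imply correct clustering, because a cluster can break into several components. Both papers point out this gap and leave the connectivity of the clusters open.

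\paragraph*{Contributions}
We close the gap for the noisy data model of \cite{TB15}, including its dependent, overlapping observations. We show that the components of the graph are exactly the true clusters once $q$ is of order $\omega\log N$, where $\omega$ measures the overlap, and $M$ satisfies an explicit length condition. The constant in the condition on $q$ does not depend on the PSDs, the noise, the window, or $M$. We also weaken the separation required in \cite{TB15,TB17}. For fixed models, the observation length that is needed drops from order $\sqrt N$ to order $\log N$. Finally, we prove that the orders of both $q$ and $M$ are optimal.

\paragraph*{Notation}
Vectors and matrices are set in boldface. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{2\to2}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the semidefinite order, $\triangle$ for the symmetric difference, and $[N]=\{1,\dots,N\}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

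\section{Formal problem statement and algorithm}

The data set is $\mc X=\{\mb x_1,\dots,\mb x_N\}=\mc X_1\cup\dots\cup\mc X_L\subset\R^M$, with $L\ge2$ and $N\ge3$. The $n_\ell$ elements of $\mc X_\ell$ are noisy observations of a process $X^{(\ell)}$ with PSD $s^{(\ell)}(f)$, $f\in[0,1)$. The goal is to find the partition.

Fix an even window $g[m]$ with $g[0]=1$ whose Fourier transform satisfies $0\le g(f)\le A$.

\medskip\noindent{\bf The NNPC algorithm \cite{TB15}.} {\it The inputs are $\mc X$ and a positive integer $q$.\\
{\bf Step 1:} Compute the Blackman--Tukey estimates and their distances,
\begin{gather*}
\hat r_i[m]=\frac1M\sum_{n=1}^{M-|m|}x_i[n+|m|]\,x_i[n],\qquad
\hat s_i(f)=\sum_{|m|<M}g[m]\hat r_i[m]e^{-\mathrm i2\pi fm},\\
d(\mb x_i,\mb x_j)=\frac12\int_0^1|\hat s_i(f)-\hat s_j(f)|\,\dd f.
\end{gather*}
{\bf Step 2:} Let $\mc T_i\subset[N]\setminus\{i\}$ index the $q$ observations closest to $\mb x_i$, with ties broken arbitrarily.\\
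{\bf Step 3:} Set $\mb Z_{i,j}=e^{-2d(\mb x_i,\mb x_j)}$ for $j\in\mc T_i$ and $\mb Z_{i,j}=0$ otherwise. Let $G$ be the graph with adjacency matrix $\mb Z+\mb Z^T$.\\
{\bf Step 4:} Split $G$ into $L$ groups by normalized spectral clustering \cite{Luxburg}. If $L$ is unknown, use the multiplicity of the eigenvalue $0$ of the normalized Laplacian in its place.}

\medskip
If the connected components of $G$ are $\mc X_1,\dots,\mc X_L$, the multiplicity in Step 4 equals $L$. The spectral embedding then maps the clusters to $L$ distinct points, so that Step 4 returns the true partition \cite[Prop.~4, Sec.~7]{Luxburg}.

\section{Performance results}

We use the data model of \cite{TB15}. The elements of $\mc X_\ell$ are length-$M$ segments of one or several independent realizations of $X^{(\ell)}+W^{(\ell)}$, taken at arbitrary deterministic positions. Here $X^{(\ell)}$ is a real zero-mean stationary Gaussian process of unit power with absolutely summable autocorrelation function (ACF) $r^{(\ell)}$, and $W^{(\ell)}$ is independent white Gaussian noise of variance $\sigma^2$. Nothing is assumed about the dependence between different clusters. Put
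\[
\Delta=\min_{k\ne\ell}\frac12\int_0^1|s^{(k)}-s^{(\ell)}|\,\dd f,\qquad
B=\max_{\ell,f}s^{(\ell)}(f),\qquad
\mu_{\max}=\max_\ell\sum_m|h[m]|\,|r^{(\ell)}[m]|,
\]
where $h[m]=1-g[m](1-|m|/M)_+$. The PSDs of the noisy processes lie between
\[
b=\sigma^2+\min_{\ell,f}s^{(\ell)}(f)\qquad\text{and}\qquad\bar b=B+\sigma^2 .
\]
When $b>0$, as is always the case in the presence of noise, we set $\kappa=\bar b/b$.

\begin{definition}
$G$ has \emph{no false connections} (NFC) if no edge joins two different clusters. It has the \emph{exact recovery property} if its connected components are $\mc X_1,\dots,\mc X_L$.
\end{definition}

Theorem 1 of \cite{TB15} asserts NFC with probability at least $1-2N/M^2$ if $q<\min_\ell n_\ell$ and
\begin{equation}\label{eq:old}
\Delta>8A(B+\sigma^2)\sqrt{\frac{2\log M}{M}}+2\mu_{\max}.
\end{equation}

Our result involves a confidence parameter $\eta\ge\log N$ and three further quantities. The \emph{window length} $K\ge1$ and the \emph{memory length} $D\ge0$ are the smallest integers such that
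\begin{equation}\label{eq:KD}
\sum_{K\le|m|<M}|g[m]|\le\frac1{NM^2},\qquad
\max_\ell\,M\sum_{|m|>D}r^{(\ell)}[m]^2\le\frac{b^2}{(20\eta)^2}.
\end{equation}
Two observations are \emph{coupled} if they come from the same realization and their starting positions differ by less than $M+D$. The \emph{overlap number} $\omega$ is the largest number of observations coupled with a given one, itself included. For independent observations $\omega=1$.

\begin{thm}\label{thm:main}
There is an absolute constant $C_\star$ with the following property. Let $\eta\ge\log N$ and $q<\min_\ell n_\ell$, and assume the clustering condition
\begin{equation}\label{eq:new}
\Delta>7\big(\sqrt A+\sqrt\eta\big)\sqrt{\frac{(B+\sigma^2)(1+\sigma^2)}{M}}+\mu_{\max}.
\end{equation}
\begin{enumerate}
\item[(a)] $G$ has NFC with probability at least $1-Ne^{-\eta}$.
\item[(b)] If, in addition, $b>0$,
\begin{equation}\label{eq:conn}
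M\ge C_\star\kappa^2K(K+\eta),\qquad\text{and}\qquad q\ge C_\star\,\omega\log N,
\end{equation}
then $G$ has the exact recovery property with probability at least $1-3Ne^{-\eta}-e^{-q/(C_\star\omega)}$. On this event NNPC returns $L$ and the true partition.
\end{enumerate}
\end{thm}

Part (a) contains the theorem of \cite{TB15} for all windows with $A\ge2$. That theorem is void unless $M^2>2N$. In this case $\eta=2\log M\ge2$ is admissible and $\sqrt A+\sqrt\eta\le A\sqrt\eta$, so \eqref{eq:old} implies \eqref{eq:new}. For complete observations, the condition in \cite{TB17} is more restrictive than \eqref{eq:old}.

Part (b) is the main result. From NFC alone, counting degrees gives connected clusters only if $q+1>\max_\ell n_\ell/2$. This calls for a dense graph, and it is incompatible with $q<\min_\ell n_\ell$ as soon as one cluster is twice as large as another. In contrast, the single choice $q=\lceil C_\star\omega\log N\rceil$ serves all clusters with more than $q$ elements, however unbalanced they are.

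For fixed models and a fixed finitely supported window with $\Delta-\mu_{\max}$ bounded away from zero, Theorem \ref{thm:main} with $\eta=2\log N$ requires $M$ of order $\log N$ and $q$ of order $\omega\log N$. Both orders are necessary.

\begin{thm}\label{thm:converse}
Fix $L$, the PSDs, and $\sigma^2$, with $b>0$, and fix a finitely supported window. Let $n_\ell=N/L$, let all realizations be independent, and let $N\to\infty$. There is a constant $c_\star>0$, depending only on the fixed quantities, such that the following holds.
\begin{enumerate}
\item[(a)] If the observations are independent and presented in uniformly random order, and $M\le c_\star\log N$, then every algorithm finds the partition with probability tending to $0$.
\item[(b)] Let each realization contribute the segments starting at $1,\dots,\omega$. Assume either that $\omega=1$ and $M\ge c_\star^{-1}\log N$, or that $\omega\le\sqrt N$ and $M\ge N^4$. If $q\le c_\star\omega\log N$, then $G$ has the exact recovery property with probability tending to $0$.
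\end{enumerate}
\end{thm}

Both theorems are proved in the Appendix. We have not optimized $C_\star$. Theorem \ref{thm:main}(b) does not cover noiseless processes whose PSDs have zeros, and we do not treat the missing entries allowed in \cite{TB17}.

The closest earlier guarantee of this kind is for the subspace clustering algorithm on which NNPC was modeled. Heckel and B\"olcskei \cite[Thm.~1]{HB} prove correct clustering of noiseless independent points on subspaces of dimension at most $d_{\max}$, and require $q>6(12\pi)^{d_{\max}-1}\log\max_\ell n_\ell$. Logarithmic connectivity bounds for nearest neighbor graphs of independent points in fixed dimension appear in \cite{BBSW,MHL}, and dimension-uniform results for fixed-radius graphs on spheres in \cite{Hu}. These results do not apply to PSD estimates, which are dependent quadratic functions of the data and are compared in an anisotropic $L^1$-norm. A factor exponential in the number of lags would, moreover, be prohibitive here.

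Our proof compares the conditional law of the estimated ACF with a strongly log-concave reference measure, up to constant factors and down to events of probability about $1/N$. The comparison uses the saddlepoint method of Daniels \cite{Daniels}, whose high-dimensional accuracy is studied in \cite{TR,Katsevich}. We analyze the reference measure by combining the overlap of nearby balls with localization, following the approach of Lov\'asz and Simonovits \cite{LS} and the dilation argument of \cite{NSV}. The components of the graph are then merged by sprinkling \cite{AKS}.

\section{Examples}

\paragraph*{Windows}
The Bartlett window $g[m]=(1-|m|/K_0)_+$ has $A=K_0$ and $K\le K_0$. With $\eta=2\log M$, condition \eqref{eq:old} forces $M>64K_0^2\bar b^2\eta/\Delta^2$. It therefore already implies the length condition in \eqref{eq:conn} whenever $\Delta^2\le32b^2/C_\star$, that is, for strongly overlapping PSDs or strong noise. A Gaussian window with standard deviation $K_0\ge1$, the type used in the experiments of \cite{TB15}, has $K\le CK_0\sqrt{\log(MN)}$.

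\paragraph*{Segments of one recording}
If $r^{(\ell)}[m]=O(|m|^{-1-\alpha})$ for some $\alpha>0$, then $D\le M$ once $M^\alpha$ exceeds a model-dependent multiple of $\eta$. If, moreover, each sample belongs to at most $k$ segments, then $\omega\le4k$. Adjacent or half-overlapping segments thus need only $q=O(\log N)$ neighbors, as independent observations do.

\appendix

Theorem \ref{thm:main} rests on the following two results. The constant $C_\star$ is chosen last, and no other constant depends on it.

\begin{thm}\label{thm:sep}
Under \eqref{eq:new}, with probability at least $1-Ne^{-\eta}$, every distance within a cluster is strictly smaller than every distance between two clusters.
\end{thm}

\begin{thm}\label{thm:conn}
Let $b>0$, $\eta\ge\log N$, and $q<n_\ell$, and assume \eqref{eq:conn}. Then the $q$-nearest neighbor graph $G_\ell$ built from $\mc X_\ell$ alone is connected with probability at least $1-2n_\ell e^{-\eta}-Cn_\ell e^{-cq/\omega}$.
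\end{thm}

\paragraph*{Proof of Theorem \ref{thm:main}}
On the event of Theorem \ref{thm:sep}, the $q$ nearest neighbors of each observation lie in its own cluster. Hence $G$ is the disjoint union of the $G_\ell$, which proves (a). Part (b) follows from Theorem \ref{thm:conn} and a union bound, since \eqref{eq:conn} gives $CNe^{-cq/\omega}\le e^{-q/(C_\star\omega)}$ for large $C_\star$. \hfill$\square$

\medskip
We next state three lemmas, then prove Theorems \ref{thm:converse}--\ref{thm:conn}, and prove the lemmas at the end. We use the following known facts.
\begin{itemize}
\item[(F1)] \cite{Ledoux} Let $\mb z$ be a standard Gaussian vector. Its distance to a set of probability at least $1/2$ exceeds $u$ with probability at most $e^{-u^2/2}$. For $1$-Lipschitz $\phi$, we have $\E e^{u(\phi(\mb z)-\E\phi(\mb z))}\le e^{u^2/2}$. For $\phi$ Lipschitz or polynomial, $\operatorname{Var}\phi(\mb z)\le\E|\nabla\phi(\mb z)|^2$.
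\item[(F2)] \cite{Caffarelli} A probability measure with density $e^{-V}$ on a convex set, where $\nabla^2V\succeq\mb I/4$, is the image of the standard Gaussian measure under a $2$-Lipschitz map. In dimension one the map is increasing.
\item[(F3)] \cite[Thm.~1.2]{Klartag} Let $\gamma$ be a probability measure on $\R^K$ with smooth density $e^{-V}$, where $\nabla^2V\succeq\mb I/4$. Let $\phi$ be bounded, measurable, and nowhere zero, with $\int\phi\,\dd\gamma=0$. Then $\gamma$ is a mixture of probability measures $\nu$ with $\int\phi\,\dd\nu=0$, each having a smooth density $e^{-U}$ with $U''\ge1/4$ on an open interval of a line. (For $K=1$, take $\nu=\gamma$.)
\item[(F4)] (\cite{LL}, followed by mollification.) For every bounded $1$-Lipschitz $\phi$ on $\R^K$ there is a smooth $\tilde\phi$ with $|\tilde\phi-\phi|\le C$ and $\|\nabla^2\tilde\phi\|_{2\to2}\le1/4$.
\end{itemize}

\paragraph*{Normalized ACF estimates}
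Fix $\ell$, and let $b>0$ and $K\le M/2$. An observation can be written as $\mb x=\mb R^{1/2}\mb z$, with $\mb z$ standard Gaussian and $b\mb I\preceq\mb R\preceq\bar b\mb I$. For $0\le m<K$ we have $M\hat r[m]=\mb x^T\mb S_m\mb x$, where $\mb S_m$ is the symmetric part of the shift by $m$. The $\mb S_m$ have disjoint supports, $\|\mb S_m\|_{2\to2}\le1$, and $M/4\le\|\mb S_m\|_F^2\le M$. The covariance matrix $\mb\Sigma$ of $(M\hat r[m])_{0\le m<K}$ has entries $2\tr(\mb R\mb S_m\mb R\mb S_{m'})$, so
\begin{equation}\label{eq:Sigma}
\tfrac12b^2M\,\mb I\preceq\mb\Sigma\preceq2\bar b^2M\,\mb I .
\end{equation}
Define $\mb y=M\mb\Sigma^{-1/2}(\hat r[m]-\E\hat r[m])_{0\le m<K}$. Then
\begin{equation}\label{eq:chaos}
y_k=\mb z^T\mb Q_k\mb z-\tr\mb Q_k,\qquad 2\tr(\mb Q_j\mb Q_k)=\delta_{jk},
\end{equation}
with the symmetric matrices $\mb Q_k=\sum_m(\mb\Sigma^{-1/2})_{k,m}\mb R^{1/2}\mb S_m\mb R^{1/2}$. For a unit vector $\mb e$ we have $\sum_k|\mb Q_k\mb e|^2\le\|\mb\Sigma^{-1}\|_{2\to2}K\bar b^2$, and therefore
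\begin{equation}\label{eq:v}
\Big\|\sum_k\mb Q_k^2\Big\|_{2\to2}\le\frac{2\kappa^2K}{M}.
\end{equation}

Call two probability measures $\nu,\gamma$ \emph{$C$-comparable} if, for all Borel sets $E$,
\[
\nu(E)\le C(\gamma(E)+e^{-\eta})\qquad\text{and}\qquad\gamma(E)\le C(\nu(E)+e^{-\eta}).
\]
Call a probability measure on $\R^K$ \emph{regular} if it has a smooth density $e^{-V}$ with $\mb I/4\preceq\nabla^2V\preceq4\mb I$. Its conditional density $e^{-U}$ on any line satisfies $1\ge e^{-U(t)}\int e^{-U'(t)u-2u^2}\dd u$, whence
\begin{equation}\label{eq:line}
e^{-U(t)}\le e^{-U'(t)^2/8}\le1 .
\end{equation}

\begin{lem}\label{lem:compare}
Let $K\ge1$ be any integer, $\eta\ge1$, and $M\ge C_\star\kappa^2K(K+\eta)$. Then $\PP[|\mb y|^2>C(K+\eta)]\le e^{-\eta}$, and the law of $\mb y$ is $C$-comparable to a regular measure $\gamma$ whose density $e^{-V}$ satisfies
\begin{equation}\label{eq:V}
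|\mb t|^2/8-C\le V(\mb t)-V(\mb 0)\le2|\mb t|^2+C .
\end{equation}
\end{lem}

\begin{lem}\label{lem:decouple}
Let $\mb x_j\in\mc X_\ell$, and condition on a fixed collection of observations in $\mc X_\ell$, none of them coupled with $\mb x_j$. Outside an event of probability $e^{-3\eta}$, the conditional law of $\mb x_j$ is $2$-comparable to its unconditional law.
\end{lem}

Given a regular $\gamma$, a nonzero seminorm $\|\cdot\|$ on $\R^K$, and $\eps\in(0,1/4]$, let $\mc B(\mb u)=\{\mb t:\|\mb t-\mb u\|\le\rho(\mb u)\}$ be the ball around $\mb u$ with $\gamma$-measure $\eps$.

\begin{lem}\label{lem:expand}
Let $S$ be a Borel set with $\eps/2\le\gamma(S)\le1-\eps/2$, and put $F(\mb u)=\gamma(S\cap\mc B(\mb u))/\eps$. Then
\[
\mc D(S)=\{\mb u\in S:F(\mb u)<3/4\}\cup\{\mb u\notin S:F(\mb u)>1/4\}
\]
satisfies $\gamma(\mc D(S))\ge c_0\eps$, with an absolute constant $c_0\in(0,1/8]$.
\end{lem}

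\paragraph*{Proof of Theorem \ref{thm:converse}}
In this proof, constants may depend on the fixed quantities.

(a) The density of every observation is at least $\kappa^{-M/2}$ times that of $\mc N(\mb 0,b\mb I)$. We can therefore generate the data by flagging each observation independently with probability $\kappa^{-M/2}/2$, and drawing the flagged ones from $\mc N(\mb 0,b\mb I)$ regardless of their labels. For small $c_\star$ this probability is at least $N^{-1/2}/2$. With probability tending to $1$, every cluster then has an unflagged member and at least $N^{1/4}$ flagged ones. Condition on the data, the flags, and the labels of the unflagged observations. All arrangements of the remaining labels are equally likely and give different partitions, and their number tends to infinity.

(b) The exact recovery property implies that $G_1$ is connected. We disconnect $G_1$ by a local configuration of the kind used in \cite{BBSW}. Choose a fixed $K$ with $g[m]=0$ for $|m|\ge K$. Let $\mb w_i\in\R^p$ collect the values $\sqrt M(\hat r_i[m]-\E\hat r_i[m])$ for those $m\ge0$ with $g[m]\ne0$. Then $\sqrt M\,d(\mb x_i,\mb x_j)$ is a fixed norm of $\mb w_i-\mb w_j$, and all distances below refer to this norm. By Lemma \ref{lem:compare} with $\eta=2\log N$, \eqref{eq:Sigma}, and \eqref{eq:V}, every Borel subset $E$ of the unit ball satisfies
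\[
c\operatorname{vol}(E)-N^{-2}\le\PP[\mb w_i\in E]\le C\big(\operatorname{vol}(E)+N^{-2}\big).
\]
Put $n_0=n_1/\omega$, $k=\lceil(q+1)/\omega\rceil$, and $\rho=(k/n_0)^{1/p}\ge1/N$. Call the first segment of each realization its leader. The $n_0$ leaders are independent. At each lag, the ACF estimate of a segment differs from that of its leader in at most $2\omega$ products. If $\omega>1$, then with probability tending to $1$ every $\mb w_i$ is therefore within $C\omega\log(MN)/\sqrt M\le\rho/2$ of its leader.

Given a center, choose a maximal $2\rho$-separated subset of the sphere of radius $12\rho$ around it. Call the center a \emph{trap} if each open ball of radius $\rho$ around the center or around a chosen point contains at least $k$ leaders, and no leader has distance in $[\rho,10\rho]$ from the center.

Consider a trap. The leaders in its central ball account for at least $q+1$ observations, which we call inner. These are within $3\rho$ of one another and at least $8\rho$ from all others. An observation whose leader has distance $t>10\rho$ from the center has at least $q$ other observations within $|t-12\rho|+4\rho<t-2\rho$, and is at least $t-2\rho$ from every inner one. Hence a trap disconnects $G_1$.

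The unit ball contains at least $cn_0/k$ disjoint balls of radius $14\rho$. If the number of leaders is Poisson with mean $n_0$, the centers of these balls are traps independently, each with probability at least $e^{-Ck}$. Since $n_0\ge\sqrt N/L$ and $k\le c_\star\log N+2$, the probability of having no trap is at most $\exp(-N^{1/4})$ for small $c_\star$ and large $N$. Conditioning on exactly $n_0$ leaders multiplies this bound by at most $e\sqrt{n_0}$. \hfill$\square$

\paragraph*{Proof of Theorem \ref{thm:sep}}
Put $\zeta^2=\bar b(1+\sigma^2)/M$. Since $\Delta\le1$, condition \eqref{eq:new} gives $\zeta\sqrt\eta<1/7$. As in \cite{TB15}, write $\hat s(f)=\mb x^T\mb G(f)\mb x/M$ with $\mb G(f)_{j,k}=g[j-k]\cos(2\pi f(j-k))$. The symbol of this Toeplitz matrix lies in $[0,A]$, so $0\preceq\mb G(f)\preceq A\mb I$. Also $\int_0^1\mb G(f)\dd f=\mb I$. Thus $Z(\mb x)=\int_0^1|\hat s-\E\hat s|\,\dd f$ satisfies
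\[
\E Z^2\le\frac2{M^2}\int_0^1\tr\big((\mb G(f)\mb R)^2\big)\dd f
\le\frac{2A\bar b}{M^2}\int_0^1\tr(\mb G(f)\mb R)\,\dd f=2A\zeta^2 .
\]
By the Cauchy--Schwarz inequality,
\[
|Z(\mb x)-Z(\mb x')|\le\frac1M\int_0^1\big|(\mb x-\mb x')^T\mb G(f)(\mb x+\mb x')\big|\,\dd f\le\frac{|\mb x-\mb x'|\,|\mb x+\mb x'|}{M}.
\]
The set of $\mb x'$ with $Z(\mb x')\le2\zeta\sqrt{2A}$ and $|\mb x'|\le\sqrt{M(1+\sigma^2)}+2\sqrt{\bar b}$ has probability at least $3/4-e^{-2}>1/2$. Let $u=\sqrt{2\eta}$. By (F1), with probability at least $1-e^{-\eta}$ the vector $\mb x$ lies within $u\sqrt{\bar b}$ of this set. Using $\bar b/M\le\zeta^2$ and $A,\eta\ge1$, we then obtain
\[
Z\le2\zeta\sqrt{2A}+2\zeta u+(4u+u^2)\zeta^2
\le2\sqrt2\,\zeta(\sqrt A+\sqrt\eta)+\zeta\,\frac{4\sqrt2+2\sqrt\eta}{7}
\le\frac72\zeta(\sqrt A+\sqrt\eta)=:Z_0 .
\]
Suppose that this holds for all $N$ observations. Distances within clusters are then at most $Z_0$. Since $|\E\hat s-s^{(\ell)}-\sigma^2|\le\mu_{\max}$ pointwise, distances between clusters are at least $\Delta-\mu_{\max}-Z_0$, which exceeds $Z_0$ by \eqref{eq:new}. \hfill$\square$

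\paragraph*{Proof of Theorem \ref{thm:conn}}
Write $n=n_\ell$, and let $\mb y_1,\dots,\mb y_n$ be the normalized ACF estimates of the observations in $\mc X_\ell$. Define
\[
\|\mb t\|=\frac1{2M}\int_0^1\Big|\sum_{|m|<K}g[m](\mb\Sigma^{1/2}\mb t)_{|m|}\,e^{-\mathrm i2\pi fm}\Big|\dd f ,
\]
so that $\|\mb y_i-\mb y_j\|$ is the distance $d(\mb x_i,\mb x_j)$ with the lags $|m|\ge K$ removed. Take $\gamma$ from Lemma \ref{lem:compare}. By Lemma \ref{lem:decouple}, the law of $\mb y_j$ given observations not coupled with $\mb x_j$ is $C_0$-comparable to $\gamma$, except with probability $e^{-3\eta}$. Here $C_0\ge1$ is absolute.

Set $\eps=q/(24C_0n)$. As $e^{-\eta}\le1/n$ and $q\ge C_\star$, every law $\nu$ that is $C_0$-comparable to $\gamma$ satisfies
\begin{equation}\label{eq:hit}
\gamma(E)\ge c_0\eps\ \Rightarrow\ \nu(E)\ge c\eps,\qquad\qquad
\gamma(E)\le2\eps\ \Rightarrow\ \nu(E)\le3C_0\eps .
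\end{equation}
Let $\mc B^+(\mb u)$ be the ball around $\mb u$ with $\gamma$-measure $2\eps$, and let $\rho^+(\mb u)$ be its radius. Let $\Gamma$ be the graph on $[n]$ that joins $i$ and $j$ if $\mb y_j\in\mc B(\mb y_i)$ or $\mb y_i\in\mc B(\mb y_j)$. We show that $\Gamma$ is connected and contained in $G_\ell$.

\emph{Step 1: Revealing the observations.} Color the observations greedily with $\omega$ colors, so that distinct coupled observations get different colors. Each color class has at most two members coupled with a given observation, because the starting positions of such members are at least $M+D$ apart and lie in an open interval of length $2(M+D)$. Choose a class with $n'\ge n/\omega$ members, and call its first $\lfloor n'/2\rfloor$ members \emph{anchors}. Note that $n'\eps\ge cq/\omega$.

We use the following sequential experiments. For each $i$ and each color, we condition on $\mb x_i$ and reveal, in order, the members of that color not coupled with $\mb x_i$. In one further experiment we reveal the chosen class in order, without initial conditioning. These experiments have at most $n^2$ steps in total.

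Call a step bad if the conditional law of the next $\mb y_j$ is not $C_0$-comparable to $\gamma$. In each experiment, replace the points from the first bad step onward by independent draws from $\gamma$. This changes nothing outside an event of probability $n^2e^{-3\eta}\le ne^{-\eta}$. In Steps 2 and 3 we may therefore assume that \eqref{eq:hit} holds conditionally at every step, for all sets determined by the past of the experiment.

\emph{Step 2: Occupancy of the balls.} Fix $i$. Let $H_k$ count the points of color $k$ that are not coupled with $\mb x_i$ and lie in $\mc B^+(\mb y_i)$. If color $k$ has $m_k$ members, \eqref{eq:hit} gives $\E e^{H_k}\le e^{6C_0\eps m_k}$. H\"older's inequality, used as in \cite{Janson}, yields
\[
\E\exp\Big(\frac1\omega\sum_kH_k\Big)\le e^{6C_0\eps n/\omega}=e^{q/(4\omega)} .
\]
Thus $\sum_kH_k\le q/2$ except with probability $e^{-q/(4\omega)}$. At most $\omega\le q/2$ observations are coupled with $\mb x_i$. Furthermore, $\mc B(\mb y_i)$ contains no anchor with probability at most $(1-c\eps)^{n'/2-3}$. Except with probability $Cne^{-cq/\omega}$, therefore, the following holds for all $i$:
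\begin{equation}\label{eq:occ}
\mc B(\mb y_i)\text{ contains an anchor, and }\mb y_j\in\mc B^+(\mb y_i)\text{ for at most $q$ indices }j\ne i .
\end{equation}

\emph{Step 3: Merging the anchors.} Consider the last experiment after the anchors have been revealed. For $\mb u\in\R^K$, let $a(\mb u)$ be the first anchor in $\mc B(\mb u)$, or the first anchor overall if the ball contains none. Join each later point $j$ to $a(\mb y_j)$. Under \eqref{eq:occ}, these edges already belong to $\Gamma$. Together with the edges of $\Gamma$ between revealed points, they partition the anchors into connected groups.

Reveal the later points in rounds, each consisting of two batches of $\lceil C/\eps\rceil$ points. By \eqref{eq:hit}, we can choose $C$ so that a batch hits any previously determined set of $\gamma$-measure at least $c_0\eps$ with probability at least $3/4$. Suppose that there are at least two groups at the start of a round. Fix one group $\mc P$ and put $S=a^{-1}(\mc P)$. There are three cases.
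\begin{itemize}
\item If $\gamma(S)<\eps/2$, take $i\in\mc P$. The set $\mc B(\mb y_i)\setminus S$ has measure at least $\eps/2$. A new point in it is joined both to $i$ and to an anchor outside $\mc P$.
\item If $\gamma(S)>1-\eps/2$, argue in the same way with an anchor $i\notin\mc P$ and the set $\mc B(\mb y_i)\cap S$.
\item Otherwise Lemma \ref{lem:expand} applies. With probability at least $3/4$, the first batch contains a point $\mb u\in\mc D(S)$. The part of $\mc B(\mb u)$ on the other side of the partition $(S,S^c)$ has measure at least $\eps/4$, and the second batch hits it with probability at least $3/4$. The two new points are adjacent. One is joined to an anchor in $\mc P$, and the other to an anchor outside $\mc P$.
\end{itemize}
In every case, $\mc P$ merges with another group with probability at least $1/2$. The number of groups decreases by at least half the number of groups that merge. Hence the expectation of the number of groups minus one shrinks by a factor of at least $3/4$ per round. There are at least $cq/\omega-1$ rounds, so a single group remains except with probability $Cne^{-cq/\omega}$. Together with \eqref{eq:occ}, this makes $\Gamma$ connected.

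\emph{Step 4: $\Gamma$ is a subgraph of $G_\ell$.} Except with probability $ne^{-\eta}$, we have $|\mb y_i|^2\le C(K+\eta)$ for all $i$. Then \eqref{eq:Sigma} and \eqref{eq:conn} give $|\hat r_i[m]|\le\hat r_i[0]\le2\bar b$. By \eqref{eq:KD},
\begin{equation}\label{eq:trunc}
\big|d(\mb x_i,\mb x_j)-\|\mb y_i-\mb y_j\|\big|\le2\bar b/(NM^2).
\end{equation}
Fix $\mb u=\mb y_i$. Since $\|\mb t\|\ge|(\mb\Sigma^{1/2}\mb t)_0|/(2M)$, the ball $\mc B(\mb u)$ lies in a slab of Euclidean width at most $C\sqrt M\rho(\mb u)/b$. By \eqref{eq:line}, this width is at least $\eps\ge1/N$. For $\lambda\ge1$, convexity gives
\[
V(\mb u+\lambda(\mb t-\mb u))\ge V(\mb t)-(\lambda-1)(V(\mb u)-\min V).
\]
Taking $\lambda=\rho^+(\mb u)/\rho(\mb u)$ and changing variables, we find $2\le\exp\big((\lambda-1)(K+V(\mb u)-\min V)\big)$. Now \eqref{eq:V} and \eqref{eq:conn} yield
\[
\rho^+(\mb u)-\rho(\mb u)\ge\frac{c\,\rho(\mb u)}{K+\eta}\ge\frac{c\,b}{N\sqrt M(K+\eta)}\ge\frac{4\bar b}{NM^2}.
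\]
Let $\mb y_j\in\mc B(\mb y_i)$ with $j\ne i$. By \eqref{eq:trunc}, every $k\ne i$ with $d(\mb x_i,\mb x_k)\le d(\mb x_i,\mb x_j)$ satisfies $\mb y_k\in\mc B^+(\mb y_i)$. By \eqref{eq:occ} there are at most $q$ such $k$, including $j$. Thus $\mb x_j$ is one of the $q$ nearest neighbors of $\mb x_i$ in $\mc X_\ell$, however ties are broken. \hfill$\square$

\paragraph*{Proof of Lemma \ref{lem:compare}}
For $\bxi\in\R^K$ write $\mb Q_{\bxi}=\sum_k\xi_k\mb Q_k$.

\emph{Step 1: The density at the mean.} Let $\mb y$ be any vector of the form \eqref{eq:chaos} with $\|\sum_k\mb Q_k^2\|_{2\to2}\le v$. We claim that if $vK$ is below a small absolute constant, then $\mb y$ has a continuous density $p$ with
\begin{equation}\label{eq:mean}
1/2\le(2\pi)^{K/2}p(\mb 0)\le2 .
\end{equation}
The eigenvalues $\lambda_j$ of $\mb Q_{\bxi}$ satisfy $\sum_j\lambda_j^2=|\bxi|^2/2$ and $\lambda_j^2\le v|\bxi|^2$. The characteristic function of $\mb y$ is $\varphi(\bxi)=\prod_j(1-2\mathrm i\lambda_j)^{-1/2}e^{-\mathrm i\lambda_j}$. Concavity of $\log(1+x)$ gives
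\[
|\varphi(\bxi)|\le(1+4v|\bxi|^2)^{-1/(8v)} .
\]
So $\varphi$ is integrable and $(2\pi)^{K/2}p(\mb 0)=(2\pi)^{-K/2}\int\varphi$. Let $\Omega=\{|\bxi|^2\le1/(128v)\}$ and $\alpha=1/(16v)$. Splitting the exponent in half, we obtain
\[
(2\pi)^{-K/2}\int_{\Omega^c}|\varphi|\le\Big(\frac{32}{33}\Big)^{\alpha}(8v)^{-K/2}\,\frac{\Gamma(\alpha-K/2)}{\Gamma(\alpha)}\le\Big(\frac{32}{33}\Big)^{\alpha}2^K,
\]
where the ratio of gamma functions was bounded by $(\alpha/2)^{-K/2}$. The right-hand side tends to $0$ with $vK$.

Write $\varphi(\bxi)=e^{-|\bxi|^2/2+R(\bxi)}$ and $\Pi(\bxi)=(\tr\mb Q_{\bxi}^4)^{1/4}$. Taylor's formula gives $|R+\frac{4\mathrm i}3\tr\mb Q_{\bxi}^3|\le2\Pi^4$, and hence $|e^R-1|\le|R|e^{2\Pi^4}$. Now let $\bxi$ be standard Gaussian. Wick's formula and the inequality $\tr(\mb Q_j\mb Q_k\mb Q_j\mb Q_k)\le\tr(\mb Q_j^2\mb Q_k^2)$ yield
\[
\E\Pi^4\le3\tr\Big(\big(\textstyle\sum_k\mb Q_k^2\big)^2\Big)\le3vK/2 .
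\]
The odd function $\tr\mb Q_{\bxi}^3$ has mean zero. By (F1) and Bessel's inequality, its second moment is at most $9\,\E\sum_k(\tr(\mb Q_{\bxi}^2\mb Q_k))^2\le\frac92\E\Pi^4$.

The function $\Pi$ is a norm with $\Pi(\bxi)\le v^{1/4}|\bxi|$. Thus $u=v^{-1/4}(\Pi-\E\Pi)_+$ satisfies $u\le|\bxi|$, $\PP[u>x]\le e^{-x^2/2}$, and $\Pi^4\le12vK+8vu^4$. It follows that $\E|R|^2\le CvK$ and
\[
\E\big[e^{4\Pi^4}1_\Omega\big]\le e^{48vK}\,\E e^{u^2/4}\le C .
\]
By the Cauchy--Schwarz inequality, $\E[|e^R-1|1_\Omega]\le C\sqrt{vK}$. Since $\PP[\bxi\notin\Omega]\le128vK$, this proves \eqref{eq:mean}.

\emph{Step 2: Tilting.} Let $a$ be a small absolute constant, and let $c_1$ be an absolute constant that is small in terms of $a$. Put $v=c_1/(K+\eta)$ and $\varrho=a/\sqrt v$. By \eqref{eq:v}, we have $\|\sum_k\mb Q_k^2\|_{2\to2}\le v$ for large $C_\star$. For $|\bth|\le3\varrho$, define
\[
\Lambda(\bth)=\log\E e^{\bth^T\mb y}=-\tfrac12\log\det(\mb I-2\mb Q_{\bth})-\tr\mb Q_{\bth},\qquad
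\mb T=(\mb I-2\mb Q_{\bth})^{-1},\qquad\tilde{\mb Q}_k=\mb T^{1/2}\mb Q_k\mb T^{1/2}.
\]
The Hessian $\mb H(\bth)$ of $\Lambda$ has entries $2\tr(\tilde{\mb Q}_j\tilde{\mb Q}_k)$. As $\|\mb Q_{\bth}\|_{2\to2}\le3a$, both $\mb T$ and $\mb H$ are within $Ca$ of the identity in operator norm. Also $\Lambda(\mb 0)=0$ and $\nabla\Lambda(\mb 0)=\mb 0$.

Take a smooth radial cutoff $\chi$ that equals $1$ for $|\bth|\le2\varrho$ and $0$ for $|\bth|\ge3\varrho$, with $|\nabla\chi|\le C/\varrho$ and $\|\nabla^2\chi\|_{2\to2}\le C/\varrho^2$. For small $a$, the function $|\bth|^2/2+\chi\cdot(\Lambda-|\bth|^2/2)$ has Hessian between $\mb I/2$ and $2\mb I$ on all of $\R^K$. The same then holds for its Legendre transform $V_0$. For $|\mb t|\le\varrho$, the point $\bth=\nabla V_0(\mb t)$ satisfies
\[
|\bth|\le2\varrho,\qquad\nabla\Lambda(\bth)=\mb t,\qquad V_0(\mb t)=\bth^T\mb t-\Lambda(\bth).
\]
After tilting by $e^{\bth^T\mb y-\Lambda(\bth)}$, the vector $\mb z$ has law $\mc N(\mb 0,\mb T)$. Hence $\mb H^{-1/2}(\mb y-\mb t)$ is again of the form \eqref{eq:chaos}, with matrices $\hat{\mb Q}_k=\sum_j(\mb H^{-1/2})_{k,j}\tilde{\mb Q}_j$, and
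\[
\Big\|\sum_k\hat{\mb Q}_k^2\Big\|_{2\to2}\le\|\mb H^{-1}\|_{2\to2}\|\mb T\|_{2\to2}^2\,v\le8v .
\]
Applying \eqref{eq:mean} to this vector shows that the density $p$ of $\mb y$ satisfies
\begin{equation}\label{eq:saddle}
\tfrac12\le(2\pi)^{K/2}e^{V_0(\mb t)+\phi(\mb t)}p(\mb t)\le2\quad\text{for }|\mb t|\le\varrho,
\qquad\phi(\mb t)=\tfrac12\log\det\mb H(\nabla V_0(\mb t)).
\end{equation}

\emph{Step 3: The reference measure.} The derivative of $\log\det\mb H$ in a unit direction $\mb e$ equals $8\tr(\tilde{\mb Q}_{\mb e}\sum_k\hat{\mb Q}_k^2)$. Its absolute value is at most $C\|\sum_k\hat{\mb Q}_k^2\|_F\le C\sqrt{vK}$. So $\phi$ is $1$-Lipschitz on the ball $|\mb t|\le\varrho$, and $\phi(\mb 0)=0$. Extend $\phi$ to $\R^K$ by composing it with the projection onto this ball, and take $\tilde\phi$ from (F4).

Let $\gamma$ have density proportional to $e^{-V_0-\tilde\phi}$. It is regular. It satisfies \eqref{eq:V}, because $|\mb t|^2/4\le V_0(\mb t)\le|\mb t|^2$ and $|\tilde\phi(\mb t)|\le|\mb t|+C$. Integrating \eqref{eq:V} gives
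\[
\gamma(|\mb t|>\varrho)\le C6^Ke^{-\varrho^2/16}.
\]
Since $\Lambda(\bth)\le|\bth|^2$ for $|\bth|\le2\varrho$, a Chernoff bound over a $1/2$-net of the unit sphere gives $\PP[|\mb y|>\varrho]\le5^Ke^{-\varrho^2/16}$. As $\varrho^2=a^2(K+\eta)/c_1$, both bounds are at most $e^{-\eta}<1/2$ for small $c_1$.

By \eqref{eq:saddle}, the ratio of the two densities varies over the ball by at most an absolute factor. Both measures give the ball a mass in $[1/2,1]$, so this ratio lies in $[1/C,C]$ there. Comparability follows. \hfill$\square$

\paragraph*{Proof of Lemma \ref{lem:decouple}}
Let $\mb u$ list the distinct samples in the conditioning collection that belong to the realization of $\mb x_j$. The remaining samples are independent of $(\mb x_j,\mb u)$. Both $\mb x_j$ and $\mb u$ have covariance $\succeq b\mb I$, and their cross-covariance has squared Frobenius norm at most $M\sum_{|m|>D}r^{(\ell)}[m]^2$. By \eqref{eq:KD}, their canonical correlations $\lambda_i$ satisfy $\sum_i\lambda_i^2\le(20\eta)^{-2}$.

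Let $\mc L$ be the density of the joint law of $(\mb x_j,\mb u)$ with respect to the product $\PP_0$ of its marginals. In canonical coordinates, a Gaussian integral gives, for $k=\pm10\eta$,
\[
\E_0\mc L^{1+k}=\prod_i(1-\lambda_i^2)^{-k/2}(1-k^2\lambda_i^2)^{-1/2}\le2 .
\]
Consequently $\PP[\mc L>2]+\PP_0[\mc L<1/2]\le6\cdot2^{-10\eta}\le e^{-4\eta}$. By Markov's inequality, the corresponding conditional probabilities given $\mb u$ are both at most $e^{-\eta}$, except with probability $e^{-3\eta}$. The claim follows because $\mc L(\cdot,\mb u)$ is the density of the conditional law of $\mb x_j$ with respect to its unconditional law. \hfill$\square$

\paragraph*{Proof of Lemma \ref{lem:expand}}
Since $\mc D(S)=\mc D(S^c)$, we may assume that $\alpha=\gamma(S)\in[\eps/2,1/2]$. Put $\delta=c_2/\sqrt{\log(1/\alpha)}$, where $c_2\le1/10$ is a small absolute constant. The function $\psi(x)=x\sqrt{\log(1/x)}$ is increasing on $(0,1/2]$.

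The balls $\mc B(\mb u)+\mb h$ and $\mc B(\mb u+\mb h)$ are concentric and therefore nested. Hence
\begin{equation}\label{eq:nest}
\gamma\big((\mc B(\mb u)+\mb h)\triangle\mc B(\mb u+\mb h)\big)=|\gamma(\mc B(\mb u)+\mb h)-\eps| .
\end{equation}
In particular, $F$ is continuous.

\emph{Step 1: Transitions of $F$ along a line.} Let $\mb e$ be a Euclidean unit vector and $w>0$, and suppose that $F(\mb u)\ge3/4$ and $F(\mb u+w\mb e)\le1/4$. We claim that
\begin{equation}\label{eq:gap}
w\ge\frac{\eps}{5\alpha}\operatorname{vol}\{t\in[-\delta,0]:F(\mb u+t\mb e)\ge3/4\}.
\end{equation}
We may assume that $w\le\eps\delta/\alpha$. Put $\mc B=\mc B(\mb u)$ and $\tau=\mb e^T\nabla V$, and let $\beta$ be the mean of $\tau$ under $\gamma(\cdot\,|\,\mc B)$. The function $\tau$ is $4$-Lipschitz and has mean zero under $\gamma$. By (F1) and (F2), under both $\gamma$ and $\gamma(\cdot\,|\,\mc B)$, its variance is at most $64$ and its centered moment generating function at $x$ is at most $e^{32x^2}$. Jensen's inequality gives $e^{x\beta}\le e^{32x^2}/\eps$ for all $x$, so $1+|\beta|\le C\sqrt{\log(1/\eps)}$.

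We have $|V(\mb t+t\mb e)-V(\mb t)|\le|t|\,|\beta|+|t|\,|\tau(\mb t)-\beta|+2t^2$. Together with the bound on the moment generating function, this yields an absolute constant $c_3>0$ such that
\begin{equation}\label{eq:shift}
|t|(1+|\beta|)\le c_3\quad\Longrightarrow\quad|\gamma(E+t\mb e)-\gamma(E)|\le\eps/100\ \text{ for all Borel }E\subset\mc B .
\end{equation}
For small $c_2$ this applies to $t=w$, because $w(1+|\beta|)\le Cc_2\psi(\eps)/\psi(\alpha)\le2Cc_2$.

The assumption on $F$ gives $\gamma(\mc B\setminus\mc B(\mb u+w\mb e))\ge\eps/2$. By \eqref{eq:nest} and \eqref{eq:shift}, the set $E=\mc B\setminus(\mc B+w\mb e)$ therefore has $\gamma(E)\ge0.49\eps$. As $\mc B$ is convex, every line parallel to $\mb e$ meets $E$ in a set of length at most $w$. By Chebyshev's inequality, the part of $E$ on which $|\tau-\beta|\le16$ has measure at least $\eps/5$. Applying \eqref{eq:line} on each such line, we obtain
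\[
\eps/5\le w\exp\big(-(|\beta|-16)_+^2/8\big).
\]
Since $w\le\eps/(5\alpha)$, this improves the bound on $\beta$ to $1+|\beta|\le C\sqrt{\log(1/\alpha)}$. Thus \eqref{eq:shift} applies to all $|t|\le\delta$ if $c_2$ is small.

Take such a $t$ with $F(\mb u+t\mb e)\ge3/4$. Then $\gamma(E+t\mb e)\ge0.48\eps$ and $\gamma((\mc B+t\mb e)\setminus S)\le0.26\eps$, so $\gamma((E+t\mb e)\cap S)\ge\eps/5$. On the other hand, Fubini's theorem gives $\int_\R\gamma((E+t\mb e)\cap S)\,\dd t\le w\alpha$. This proves \eqref{eq:gap}.

\emph{Step 2: Localization.} We may assume that $\gamma(\mc D(S))\le\eps/8\le\alpha/4$. Let $\mc A=\{F\ge3/4\}$ and $\mc H=\{1/4<F<3/4\}$. Both $\mc H$ and $\mc A\triangle S$ are contained in $\mc D(S)$, so $3\alpha/4\le\gamma(\mc A)\le5\alpha/4$. Apply (F3) to $1_{\mc A}-\gamma(\mc A)$. Some component $\nu$ of the mixture satisfies
\[
\nu(\mc A)=\gamma(\mc A),\qquad\nu(\mc H)\le\gamma(\mc H)\le\alpha/4 .
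\]
Identify its interval with $I\subset\R$ by arc length, and let $p$ and $\Psi$ be its density and distribution function. Log-concavity makes $p/(1-\Psi)$ nondecreasing. By (F2), $p$ is at least half the standard Gaussian density at the same quantile. For $t\le t'$ in $I$ with $\Psi(t')\le7/8$, these two facts give
\begin{equation}\label{eq:1d}
p(t)\le8p(t'),\qquad p(t')\ge c\,\psi(\Psi(t')).
\end{equation}

Let $J$ be a connected component of $I\cap\{F>1/4\}$ that meets $\mc A$. As $\nu(J)\le3\alpha/2\le3/4$, we can orient $I$ so that the mass to the right of $J$ is at least $1/8$. Put
\[
t_1=\sup J,\qquad t_0=\max(\mc A\cap J),\qquad J_0=J\cap[t_0-\delta,t_0].
\]
Then $F(t_1)\le1/4$ and $(t_0,t_1)\subset\mc H$. By \eqref{eq:gap} and \eqref{eq:1d}, $\nu((t_0,t_1))\ge\frac{\eps}{40\alpha}\nu(\mc A\cap J_0)$. The rest of $J_0$ lies in $\mc H$, and $\eps\le40\alpha$, so
\begin{equation}\label{eq:J}
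\nu(\mc H\cap J)\ge\frac{\eps}{40\alpha}\,\nu(J_0).
\end{equation}

We claim that $\nu(J_0)\ge c\,\nu(\mc A\cap J)$. If $t_0-\delta\notin J$, then $\mc A\cap J\subset J_0$ and the claim is clear. Otherwise put $x=\Psi(t_0)$, and note that $\nu(\mc A\cap J)\le2\min\{x,\alpha\}$. If $\Psi(t_0-\delta)\le x/2$, then $\nu(J_0)\ge x/2$. If not, \eqref{eq:1d} gives $p\ge c\,\psi(x)$ on $J_0$, whence $\nu(J_0)\ge c\,\delta\psi(x)\ge c\min\{x,\alpha\}$. This proves the claim.

Summing \eqref{eq:J} over all $J$, we conclude that
\[
\gamma(\mc D(S))\ge\nu(\mc H)\ge c\,\frac\eps\alpha\,\nu(\mc A)\ge c\,\eps .\tag*{$\square$}
\]

\end{document}
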